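# Maximum Score and Quasi-Bayesian Inference with Slowly Estimated Control Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a discrete choice model in which endogeneity is handled by a nonparametric control function and the second-stage error obeys only a median restriction. The existing limit theory for two-stage maximum score estimation needs a first stage that converges faster than $n^{-1/3}$. We determine what happens without that condition. If the first stage has smoothness $s$ in dimension $d$ and the second stage has smoothness $r\ge1$, the minimax rate for the coefficients is
$$n^{-r/(2r+1)}+n^{-\min(r,2)\,s/(2s+d)},$$
in some cases up to logarithmic factors. A multiscale correction attains this rate. We also derive the limit of the plug-in quasi-posterior. With a slow first stage, its mean has the same limit law as the oracle estimator that knows the control function, but is asymptotically independent of it. As a result, Efron's bootstrap, which is inconsistent when the control function is known, becomes consistent after recentering and division by $2^{1/3}$.

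*Key words:* bootstrap, control function, cube-root asymptotics, maximum score, minimax rate, quasi-posterior

## 1. Introduction

Control functions remove endogeneity from a choice model by adding a first-stage residual to the regressors. Liu and Yu (2024) estimate this residual nonparametrically and pass it to a Bayesian second stage. For a smooth likelihood and a first stage converging faster than $n^{-1/4}$, they obtain a normal limit and recommend the bootstrap.

Their Remark 3.2 leaves open the case in which the second-stage error satisfies only a median restriction, so that Manski's (1975) score replaces the likelihood. The available limit theory for that case (Chen, Lee and Sung, 2014) makes the first stage negligible by requiring it to converge faster than $n^{-1/3}$. For a regression function with $s$ derivatives in $d$ variables, this means $s>d$. We treat first stages that are not negligible.

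Consider i.i.d. observations $(D_i,X_i,Z_i)$, $i\le n$, with
$$X=\zeta_0(Z)+v,\qquad D=\operatorname{sign}\{\tilde\beta_0X-\beta_0^\top A(Z)+\lambda_0v+\varepsilon\},\tag{1.1}$$
where $E[v|Z]=0$ and $\operatorname{med}(\varepsilon|X,Z)=0$. The regressor $X$ is endogenous, $Z$ collects the instruments and exogenous variables, and $A$ is known. Normalize the scale by $\tilde\beta_0+\lambda_0=1$. Write $\theta=(\beta^\top,\lambda)^\top\in\mathbb R^p$, $R_\zeta=(A^\top,\zeta)^\top$ and $R_0=R_{\zeta_0}$. The systematic part of utility is then
$$T=X-\theta_0^\top R_0(Z).$$
Given a first-stage estimate $\zeta$, weights $M_i$, a prior density $\pi$ and an inverse temperature $\gamma$, the quasi-posterior has density proportional to
$$\pi(\theta)\exp\Big\{\gamma\sum_{i=1}^nM_iD_i\,1\{X_i\ge\theta^\top R_\zeta(Z_i)\}\Big\}.\tag{1.2}$$
We ask three questions. How accurately can any method estimate $\theta_0$? What is the limit of (1.2) when the first stage is slow? What does the bootstrap estimate in that case?

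Theorem 2.1 answers the first question at every smoothness level. Let $\delta_n=n^{-s/(2s+d)}$ be the best rate for $\zeta_0$, and let $r$ be the smoothness, in the index $T$, of the density-weighted choice probability. With $\zeta_0$ known, the best rate is $n^{-r/(2r+1)}$. With $\zeta_0$ unknown, the answer is as follows, apart from logarithms specified in the theorem.

| Second stage | Minimax rate | Rate $n^{-1/3}$ attainable iff | Oracle rate attainable iff |
|---|---|---|---|
| $r=1$ | $n^{-1/3}+\delta_n$ | $s\ge d$ | $s\ge d$ |
| $1<r<2$ | $n^{-r/(2r+1)}+\delta_n^r$ | $s\ge d/(3r-2)$ | $s\ge d/(2r-1)$ |
| $r\ge2$ | $n^{-r/(2r+1)}+\delta_n^2$ | $s\ge d/4$ | $s\ge rd/(2r+2)$ |

Thus the existing threshold $s=d$ is unavoidable for a Lipschitz second stage. One more derivative there divides the required first-stage smoothness by four.

Theorems 2.2 and 2.3 answer the other two questions for first stages between $n^{-1/3}$ and $n^{-1/4}$, without sample splitting. The noise in a cube-root estimator comes from observations within $n^{-1/3}$ of the fitted decision boundary. A slow first stage moves that boundary by much more than $n^{-1/3}$, so every new first-stage fit selects a nearly disjoint set of observations. The limit law is unchanged, but the fits become independent. The bootstrap distribution therefore has a nonrandom limit, centered at the true parameter and $2^{1/3}$ times as wide as the sampling distribution.

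### 1.1 Related Literature

With known regressors, Kim and Pollard (1990) derived the cube-root limit, and Jun, Pinkse and Wan (2015) analyzed quasi-posterior means. Horowitz (1992, 1993) introduced the smoothed estimator and established the optimal rate. Liu, Liu, Sasaki and Wan (2026) obtain root-$n$ rates with surrogate scores under further restrictions.

With generated regressors, the closest work is Chen, Lee and Sung (2014). Krief (2014) and Cao, Chen, Gao and Hsiao (2021) give sufficient conditions for smoothed two-stage estimators. Gao, Xu and Xu (2020) study a different procedure, in which the first stage estimates the choice probability and smooths the criterion. We know of no earlier lower bound that involves the first stage in this problem, and no earlier statement of the independence in Theorem 2.2.

Abrevaya and Huang (2005) showed that Efron's bootstrap is inconsistent for maximum score. Remedies smooth the resampling distribution (Patra, Seijo and Sen, 2018) or reshape the criterion (Cattaneo, Jansson and Nagasawa, 2020). Here re-estimation of the first stage supplies the smoothing. The factor $2^{1/3}$ is familiar from *unconditional* bootstrap limits (Kosorok, 2008), whereas our limit holds conditionally on the data. Shi, Lu and Song (2018) improve on the cube-root rate by averaging estimators from disjoint samples.

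Our estimator borrows from second-order influence functions and their multiresolution truncation (Robins et al., 2008), and from undersmoothing on separate folds (Newey and Robins, 2018). The $\delta_n^2$ lower bound adapts the correlated perturbations of Robins et al. (2009). As in Shen et al. (2020), we condition on clusters of nearby design points. The $\delta_n^r$ term parallels the results of Lepski, Nemirovski and Spokoiny (1999) on nonsmooth functionals. Its proof needs a different construction, because the median restriction holds at every $z$ and so the first stage must be uncertain everywhere.

### 1.2 Organization

Section 2 gives the assumptions and main results. Section 3 applies them to multinomial choice and verifies the conditions for a series first stage. Section 4 concludes. Appendices A and B contain the proofs.

### 1.3 Notations

For $a>0$ and $k=\lceil a\rceil-1$, the class $\mathcal C^{a,L}$ contains the functions whose derivatives of orders $0,\dots,k$ are bounded by $L$ and whose $k$th derivatives are $(a-k)$-Hölder with constant $L$. In particular, $a=1$ means Lipschitz. We write $\bar r=\min(r,2)$, $\|\cdot\|_2$ for the $L_2(P_Z)$ norm, $\Phi$ for the standard normal distribution function and $P^*$ for bootstrap probability. Positive constants $c,C$ do not depend on $n$.

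## 2. Main Theoretical Results

### 2.1 Assumptions and Discussions

We allow $D\in\{-1,0,1\}$ in order to cover multinomial choice. The function $A$ is bounded, its components are linearly independent in $L_2[0,1]^d$, and one of them is constant. Let $f(t|z)$ be the density of $T$ given $Z=z$, and define
$$g(t,z)=E[D|T=t,Z=z]\,f(t|z),\qquad q(t,z)=E[D^2|T=t,Z=z]\,f(t|z).$$
Fix $r\ge1$, $s>0$ and $L>1$, and put $\Theta=\{|\theta|\le2L\}$.

**Assumption 2.1 (Model).** The law of $(D,X,Z)$ belongs to the class $\mathcal P(r,s)$ defined by the following conditions.

(i) $Z$ has a density $f_Z\ge1/L$ on $[0,1]^d$. Both $f_Z$ and $\zeta_0=E[X|Z=\cdot]$ lie in $\mathcal C^{s,L}$, and $E[v^2|Z]\le L$.

(ii) $|\theta_0|\le L$, and the smallest eigenvalue of $E[R_0R_0^\top]$ is at least $1/L$.

(iii) For every $z$, $f(\cdot|z)\le L$ and $g(\cdot,z)\in\mathcal C^{r,L}$. Moreover, $tg(t,z)\ge0$ for all $t$, and $tg(t,z)\ge t^2/L$ for $|t|\le1/L$.

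The inequality $tg\ge0$ is the median restriction. No smoothness of $g$ in $z$ is imposed, so heteroskedasticity in $z$ may be arbitrarily rough. For $r>1$, let $w(z)=\partial_tg(0,z)\ge1/L$ and $H=E[wR_0R_0^\top]$.

The minimax theorem uses only Assumption 2.1. The remaining conditions are for limit distributions.

**Assumption 2.2 (Noise at the Boundary).** For every $z$, $q(\cdot,z)$ is $L$-Lipschitz and $q(0,z)\ge1/L$.

We compare several *runs* of (1.2), indexed by $b$.

- The oracle run, $b=-1$, uses unit weights and $\hat\zeta^{b}=\zeta_0$.
- The feasible run, $b=0$, uses unit weights and a first-stage estimator $\hat\zeta^0$.
- The bootstrap runs, $b\ge1$, use independent multinomial$(n;1/n,\dots,1/n)$ weights $M^b$ and the first stage $\hat\zeta^b$ refitted with those weights.

Let $\tilde\theta^b$ be the quasi-posterior mean in run $b$.

**Assumption 2.3 (Prior and Temperature).** The density $\pi$ is bounded, supported on $\Theta$, and continuous and positive at $\theta_0$. Runs $b\le0$ use $\gamma=\gamma_n$, where $n^{1/3}\gamma_n\to\tau\in(0,\infty]$. Bootstrap runs use $\gamma=2^{-2/3}\gamma_n$.

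The factor $2^{-2/3}$ is immaterial when $\tau=\infty$, which includes the untempered choice $\gamma_n=1$.

**Assumption 2.4 (First-stage Estimation).** For $b\ge0$, $\hat\zeta^b$ depends only on $(X_i,Z_i,M_i^b)_{i\le n}$ and lies in a nonrandom linear space of dimension $N_n$. With probability approaching one, $\|\hat\zeta^b-\zeta_0\|_\infty\le\epsilon_n$, where
$$n^{-1/3}\le\epsilon_n=o(n^{-1/4}),\qquad N_n\epsilon_n^2\log^5n\to0.$$
In addition, $\int wR_0(\hat\zeta^b-\zeta_0)\,dP_Z=o_P(n^{-1/3})$.

**Assumption 2.5 (Slow First Stage).** $\lambda_0\ne0$, and for any two distinct runs $b,b'$ and every $C$,
$$P_Z\{z:|\hat\zeta^b(z)-\hat\zeta^{b'}(z)|\le Cn^{-1/3}\}\to_P0.$$

Together these say that the first-stage error exceeds $n^{-1/3}$ at a typical point, while a weighted average of it is of smaller order. Proposition 3.1 shows that undersmoothed least squares behaves this way.

### 2.2 Optimal Rates of Convergence

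**Theorem 2.1 (Minimax Rate).** Let $r\ge1$, $s>0$ and $\rho_n=n^{-r/(2r+1)}+\delta_n^{\bar r}$.

(a) The estimator in Algorithm 1 satisfies $|\hat\theta_n-\theta_0|=O_P(\rho_n)$ uniformly over $\mathcal P(r,s)$. At the single point $(r,s)=(2,d/3)$, the bound is $O_P(\rho_n\log n)$.

(b) Let $L$ be sufficiently large, depending on $(r,s,d,A)$. There is $c>0$ such that, for every unit vector $a$,
$$\liminf_{n\to\infty}\inf_{\hat\theta}\sup_{P\in\mathcal P(r,s)}P\Big\{|a^\top(\hat\theta-\theta_0)|\ge c\Big(n^{-r/(2r+1)}+\delta_n^2+\frac{\delta_n^r}{\log^{3r}n}\Big)\Big\}\ge\frac14 .$$
This remains true if $Z$ is known to be uniform and $v$ is known to be standard normal and independent of $Z$.

The bounds always agree in the exponent. Apart from the exceptional point, they agree up to constants whenever $r\ge2$ or the oracle term dominates.

To describe the estimator, let $K$ be a smooth, compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put $K_\sigma(t)=K(t/\sigma)/\sigma$ and $J_\sigma=-K_\sigma'$. Let $k_h(z,z')$ be the kernel of the $L_2[0,1]^d$ projection onto piecewise polynomials of degree below $s$ on a grid of mesh $1/\lceil1/h\rceil$. For $l\ge0$, set
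$$\sigma_l=2^{-l},\qquad h_l=(n^2\sigma_l^{2r+1})^{-1/(2s+d)},\qquad W_0=J_1,\qquad W_l=J_{\sigma_l}-J_{\sigma_{l-1}}\quad(l\ge1).$$

**Algorithm 1 (Multiscale correction).** Split the data into four folds of equal size, with sample averages $\mathbb E_1,\dots,\mathbb E_4$. Choose $\sigma=2^{-m}\asymp\max(n^{-1/(2r+1)},\delta_n)$.

1. With $h=n^{-1/(2s+d)}$, let $\hat f(z)$ be $\mathbb E_1k_h(z,Z)$ clipped to $[1/L,L]$. Let $\hat\zeta(z)$ be $\mathbb E_1[k_h(z,Z)X]/\hat f(z)$ clipped to $[-L,L]$. Put $\hat R=R_{\hat\zeta}$.
2. Let $\check\theta=(\check\beta^\top,\check\lambda)^\top$ maximize $\mathbb E_2[D\,1\{X\ge\theta^\top\hat R(Z)\}]$ over $\Theta$. If $r=1$, return $\check\theta$. Otherwise put $\hat T=X-\check\theta^\top\hat R(Z)$.
3. For $l=0,\dots,m$, compute $\hat e_l(z)=\mathbb E_3[k_{h_l}(z,Z)\{\hat\zeta(z)-X\}]/\hat f(z)$.
4. Return $\hat\theta_n=\check\theta-\hat H^{-1}\hat\Psi$, where
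$$\hat\Psi=\mathbb E_4\Big[D\hat R\Big\{K_\sigma(\hat T)-\check\lambda\sum_{l=0}^mW_l(\hat T)\hat e_l(Z)\Big\}\Big],\qquad\hat H=\mathbb E_4[DJ_\sigma(\hat T)\hat R\hat R^\top].$$

The sum removes the leading first-stage bias, which is the product of the slope $w$ and the error $\hat\zeta-\zeta_0$. Coarse components of the slope estimate are large but precise, so they are paired with nearly unbiased, noisy estimates of that error. Fine components are small but noisy, so they are paired with smoother estimates. For $r=2$, the same bounds with a single scale reach $n^{-2/5}$ only when $s\ge2d/3$.

**Corollary 2.1.** Let Assumptions 2.1 and 2.2 hold with $r>1$ and $\bar rs/(2s+d)>r/(2r+1)$. Run Algorithm 1 with $\sigma\asymp n^{-1/(2r+1)}/\log n$ and with $\lfloor n/\log n\rfloor$ observations in each of the first three folds. Then
$$\sqrt{n\sigma}\,(\hat\theta_n-\theta_0)\Rightarrow N(0,H^{-1}\Sigma H^{-1}),\qquad\Sigma=E[q(0,Z)R_0R_0^\top]\int K^2 .$$
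The matrices $\hat H$ and $\sigma\mathbb E_4[D^2K_\sigma(\hat T)^2\hat R\hat R^\top]$ are consistent for $H$ and $\Sigma$.

This is the limit of Horowitz's undersmoothed estimator with $\zeta_0$ known. Strictly above the thresholds in the last column of the table, Wald inference therefore pays no first-order price for the first stage.

### 2.3 Large Sample Behaviors of Quasi-Posteriors

Let $G$ be the continuous centered Gaussian process on $\mathbb R^p$ with $G(0)=0$ and
$$E\{G(h)-G(h')\}^2=E\big[q(0,Z)\,|R_0^\top(h-h')|\big].$$
Let $\Pi_\tau$ be the random probability measure with density proportional to $\exp[\tau\{G(h)-h^\top Hh/2\}]$. For $\tau=\infty$, it is the point mass at the maximizer of $G(h)-h^\top Hh/2$. Denote its mean by $S$.

**Theorem 2.2 (Posterior Limits).** Let Assumptions 2.1 to 2.4 hold with $r\ge4/3$.

(a) In both the oracle and the feasible run, the quasi-posterior law of $n^{1/3}(\theta-\theta_0)$ converges in distribution to $\Pi_\tau$, and $n^{1/3}(\tilde\theta^b-\theta_0)\Rightarrow S$.

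(b) If Assumption 2.5 also holds, then for every fixed $B$,
$$\big(n^{1/3}(\tilde\theta^b-\theta_0)\big)_{b=-1}^B\Rightarrow\big(S^{(-1)},S^{(0)},2^{1/3}S^{(1)},\dots,2^{1/3}S^{(B)}\big),$$
where the $S^{(b)}$ are independent copies of $S$.

The statements about $\tilde\theta^b$ hold with $\tau=\infty$ for exact maximizers of the score.

Part (b) shows why part (a) cannot be proved through asymptotic equivalence with the oracle: the two estimators are asymptotically independent.

### 2.4 Validity of Bootstrap Inference

Fix a coordinate $j$. Write $\tilde\theta_j$ and $\tilde\theta_j^*$ for the feasible and bootstrap estimates, and $Q_j^*$ for the bootstrap quantile function. Let $\bar\theta_j=2\int_{1/4}^{3/4}Q_j^*(u)\,du$ be the trimmed bootstrap mean.

**Theorem 2.3 (Bootstrap Consistency).** Let Assumptions 2.1 to 2.5 hold with $r\ge4/3$. Then $\bar\theta_j=\theta_{0j}+o_P(n^{-1/3})$, and
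$$\sup_x\Big|P^*\{2^{-1/3}(\tilde\theta_j^*-\bar\theta_j)\le x\}-P\{\tilde\theta_j-\theta_{0j}\le x\}\Big|\to_P0 .$$
For every $\alpha\in(0,1)$, the interval
$$\tilde\theta_j\pm2^{-4/3}\{Q_j^*(1-\alpha/2)-Q_j^*(\alpha/2)\}\tag{2.1}$$
has limiting coverage $1-\alpha$. The percentile interval $[Q_j^*(\alpha/2),Q_j^*(1-\alpha/2)]$ has limiting coverage one.

Interval (2.1) needs no Hessian estimate, second-stage bandwidth or subsample size.

**Remark 2.1.** Suppose only the first stage is resampled, and (1.2) keeps unit weights and $\gamma=\gamma_n$. The same proof gives Theorem 2.2(b) without the factor $2^{1/3}$. One data set then yields any fixed number of asymptotically independent copies of the oracle estimator. This is consistent with Theorem 2.1, because $n^{-1/3}$ is not the optimal oracle rate when $r>1$.

## 3. The Petrin–Train Model without Normal Errors

In the model of Petrin and Train (2010), alternative $j$ has utility
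$$U_j=\tilde\beta_0X_j-\beta_0^\top A_j(Z)+\lambda_0v_j+\varepsilon_j,\qquad X_j=\zeta_{0j}(Z)+v_j.$$
Replace normality by the condition that the $\varepsilon_j$ have an exchangeable joint density given all regressors and instruments. Choice probabilities are then ordered as the systematic utilities are (Manski, 1975; Fox, 2007).

For two alternatives $j$ and $k$, let $D$ equal $1$ if $j$ is chosen, $-1$ if $k$ is chosen, and $0$ otherwise. Put $X=X_j-X_k$, $A=A_j-A_k$ and $\zeta_0=\zeta_{0j}-\zeta_{0k}$. Iterated expectations give $tg(t,z)\ge0$, which is the restriction used in Section 2. The first-stage conditions can be verified as follows.

**Proposition 3.1.** Let Assumption 2.1 hold with $r>1$ and $s>2d/3$. Suppose $\lambda_0\ne0$ and $E[e^{v^2/L}|Z]\le2$. Estimate $\zeta_0$ by least squares, using polynomials of degree below $s$ on each of $N\asymp n^\kappa$ congruent cubes, where
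$$\max\{1/3,\ d/(3s)\}<\kappa<1/2 .$$
Then Assumptions 2.4 and 2.5 hold.

**Remark 3.1.** Theorem 2.3 is a pointwise result. It does not cover $\lambda_0=0$ or a first stage faster than $n^{-1/3}$, where the usual bootstrap inconsistency returns. Its approximation may also improve slowly, since the ratio $n^{-1/3}/\epsilon_n$ behind it is of larger order than $n^{-1/12}$. We have not examined finite-sample performance. Theorem 2.1(a) and Corollary 2.1 allow $\lambda_0=0$, but their tuning uses $r$, $s$ and $L$.

## 4. Conclusion

Under a median restriction, estimating the control function adds $\delta_n^{\min(r,2)}$ to the optimal rate, up to logarithms. A multiscale correction attains this bound, and gives oracle inference whenever the added term is of smaller polynomial order. For the uncorrected quasi-posterior, a moderately slow first stage leaves the limit law unchanged and makes a rescaled bootstrap consistent. The exact logarithmic factors and adaptation to unknown smoothness remain open.

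## Appendix A: Proofs of Main Results

Assumption 2.1(iii) gives $g(0,z)=0$ and $cu^2\le\int_0^ug(t,z)\,dt\le Cu^2$ for bounded $u$. For a bounded $\zeta$ and $e=\zeta-\zeta_0$, we have $\theta^\top R_\zeta-\theta_0^\top R_0=(\theta-\theta_0)^\top R_0+\lambda e$. Hence, for $\theta\in\Theta$,
$$\begin{aligned}E\big[D\big(1\{X\ge\theta^\top R_\zeta\}-1\{X\ge\theta_0^\top R_\zeta\}\big)\big]&=-E\int_{\lambda_0e}^{\lambda_0e+(\theta-\theta_0)^\top R_\zeta}g(t,Z)\,dt\\&\le-c|\theta-\theta_0|^2+C\|e\|_2^2 .\end{aligned}\tag{A.1}$$

### Proof of Theorem 2.1(a)

All bounds below are uniform over $\mathcal P(r,s)$.

*Step 1: the preliminary estimators.* The kernel $k_h$ is $O(h^{-d})$, vanishes unless its arguments share a cell, and reproduces functions in $\mathcal C^{s,C}$ with uniform error $O(h^s)$. With $e=\hat\zeta-\zeta_0$, the bias–variance decomposition gives $\|e\|_2+\|\hat f-f_Z\|_2=O_P(\delta_n)$.

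Condition on fold 1. The functions in (A.1) with $\zeta=\hat\zeta$ and $|\theta-\theta_0|\le x$ form a VC class of fixed index, and their envelope has second moment $O(x)$. The expected supremum of their empirical process is therefore $O(\sqrt x)$. Combining this with (A.1) on dyadic shells (van der Vaart and Wellner, 1996, Theorems 2.14.1 and 3.4.1) gives
$$|\check\theta-\theta_0|=O_P(\bar\delta),\qquad\bar\delta=\delta_n+n^{-1/3}.$$
This proves the claim for $r=1$.

Now let $r>1$ and condition on folds 1 and 2. We have $\hat T=T-u(Z)$, where
$$u=(\check\theta-\theta_0)^\top\hat R+\lambda_0e,\qquad\|u\|_2=O_P(\bar\delta).$$

*Step 2: bias.* Write $g'=\partial_tg$. Taylor's theorem and integration by parts give
$$E[DK_\sigma(\hat T)|Z]=g(u,Z)+O(\sigma^r),\qquad E[DJ_{\sigma_l}(\hat T)|Z]=g'(u,Z)+O(\sigma_l^{r-1}).$$
Thus $w_l(Z)=E[DW_l(\hat T)|Z]$ satisfies $|w_l|\le C\sigma_l^{r-1}$ and $\sum_lw_l=g'(u,Z)+O(\sigma^{r-1})$. Also,
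$$E\hat e_l(z)=e(z)f_Z(z)/\hat f(z)+O(h_l^s).$$
With $b_l=\sigma_l^{r-1}h_l^s$, it follows that
$$E\hat\Psi=E\big[\hat R\{g(u,Z)-\check\lambda g'(u,Z)\,ef_Z/\hat f\}\big]+O_P\Big(\sigma^r+\sigma^{r-1}\delta_n+\sum_lb_l\Big).$$
We have $g(u,z)=w(z)u+O(|u|^{\bar r})$ and $g'(u,z)=w(z)+O(|u|^{\bar r-1})$. By Hölder's inequality, the leading term above equals
$$E[\hat Rw(u-\lambda_0e)]+O_P(\bar\delta^{\bar r})=H(\check\theta-\theta_0)+O_P(\bar\delta^{\bar r}).$$

*Step 3: variance.* The term $V_n=(\mathbb E_4-E)[D\hat RK_\sigma(\hat T)]$ is $O_P((n\sigma)^{-1/2})$. The level-$l$ correction is a two-sample U-statistic with kernel
$$D_i\hat R(Z_i)W_l(\hat T_i)\,k_{h_l}(Z_i,Z_j)\{\hat\zeta(Z_i)-X_j\}/\hat f(Z_i),$$
for $i$ in fold 4 and $j$ in fold 3. Since $E[W_l(\hat T)^2|Z]\le C\sigma_l^{-3}$, its two projections and its degenerate part have variances at most a constant times
$$\frac{\|e\|_2^2+h_l^{2s}}{n\sigma_l^3},\qquad\frac{\sigma_l^{2r-2}}n,\qquad\frac1{n^2\sigma_l^3h_l^d}=b_l^2,$$
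respectively. We sum the standard deviations over $l$, using $h_l\le h_m$. Similar calculations give $\hat H-H=O_P(\sigma^{r-1}+\bar\delta^{\bar r-1}+(n\sigma^3)^{-1/2})=o_P(1)$. Therefore
$$\hat\theta_n-\theta_0=-\hat H^{-1}V_n+O_P(\sigma^r+\varrho_n),\tag{A.2}$$
where
$$\varrho_n=(\bar\delta+h_m^s)\{\sigma^{r-1}+(n\sigma^3)^{-1/2}\}+\bar\delta^{\bar r}+n^{-1/2}+\sum_lb_l .$$

*Step 4: summing the scales.* The choice of $\sigma$ gives $\bar\delta+h_m^s=O(\sigma)$, $(n\sigma)^{-1/2}=O(\sigma^r)$ and $\sigma^r+\bar\delta^{\bar r}=O(\rho_n)$. Finally,
$$b_l=\delta_n^2\,\sigma_l^{\{(r-1)d-3s\}/(2s+d)}.$$
If $3s\ne(r-1)d$, this sequence is geometric and $\sum_lb_l\le C(b_0+b_m)=O(\delta_n^2+\sigma^r)$.

If $3s=(r-1)d$, the sum is $O(\delta_n^2\log n)$ and $\delta_n^2=n^{-2(r-1)/(2r+1)}$. The sum is then $o(\delta_n^r)$ for $r<2$ and $o(n^{-r/(2r+1)})$ for $r>2$. Only $(r,s)=(2,d/3)$ retains the logarithm. ∎

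### Proof of Theorem 2.1(b)

Take $Z$ uniform, $v$ standard normal and independent of $Z$, and $D\in\{-1,1\}$. Fix a polynomial $\zeta_*$ outside the span of $A$. Put $R_*=R_{\zeta_*}$ and $\theta_*=(0,\dots,0,1)^\top$, and partition $a=(a_\beta^\top,a_\lambda)^\top$. Below, $c_0$ is a small constant that is fixed before $L$ is taken large.

For each of the three terms, we construct two priors. Each concentrates, with probability tending to one, on laws in $\mathcal P(r,s)$ sharing one value of $\theta_0$. If the two data distributions are within $1/3$ in total variation, Le Cam's two-point argument gives the lower bound at half the separation in $a^\top\theta_0$.

*Step 1: an oscillating perturbation.* Let $0<\omega\le\bar\omega\to0$, $\mu=c_0\omega^r$ and $\Delta=c_0\mu$. Choose smooth $[0,1]$-valued functions $\chi_0$ and $\psi$ as follows:

- $\chi_0$ equals one on $[-2,2]$ and zero outside $[-3,3]$;
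- $\psi$ is $2\pi$-periodic, and equals one on $[-1,1]$ and zero on $[\pi-1,\pi+1]$.

Given a first stage $\zeta$, write $F=2\Phi-1$, $t=x-\zeta(z)$, and
$$\chi=\chi_0\Big(\frac{x-\zeta_*(z)}{\bar\omega}\Big),\qquad k(x,z)=\Delta\,\frac{a_\beta^\top A(z)+a_\lambda x}{1+\Delta a_\lambda}.$$
For $\varphi\in\{0,\pi\}$, define $E[D|X=x,Z=z]$ to be
$$\eta_\varphi(x,z)=(1-\mu\chi)F(t)-\chi(1-\mu)F(k(x,z))\,\psi(t/\omega+\varphi).\tag{A.3}$$
On the support of $\chi$ we have $|F(k)|\le\mu$, so $|\eta_\varphi|\le1$ for every $\zeta$.

Suppose now that $\zeta\in\mathcal C^{s,L}$ and $\|\zeta-\zeta_*\|_\infty\le\bar\omega$. The difference $\eta_\varphi-F(t)$ vanishes for $|t|>4\bar\omega$, and its $j$th derivative in $x$ is $O(c_0\omega^{r-j})$. By interpolation, its $\mathcal C^r$ norm is $O(c_0)$. Since $r\ge1$, the derivative $\partial_x\eta_\varphi$ is bounded below by a positive constant on $|t|\le1$. Hence $\eta_\varphi$ has exactly one zero.

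For $|t|\le\omega$, we have $\eta_\pi=(1-\mu)F(t)$ and $\eta_0=(1-\mu)\{F(t)-F(k)\}$. Their zeros are $x=\theta_*^\top R_\zeta(z)$ and $x=(\theta_*+\Delta a)^\top R_\zeta(z)$, both of which lie in that range. Thus both laws belong to $\mathcal P(r,s)$, with parameters $\theta_*$ and $\theta_*+\Delta a$.

*Step 2: the oracle term.* Take $\zeta=\zeta_*$ and $\omega=\bar\omega=n^{-1/(2r+1)}$. The Kullback–Leibler divergence between the two samples is $O(n\Delta^2\bar\omega)=O(c_0^4)$. The separation is $\Delta=c_0^2n^{-r/(2r+1)}$.

*Step 3: the term $\delta_n^r/\log^{3r}n$.* Take $h=n^{-1/(2s+d)}$, $\bar\omega=\delta_n$ and $\omega=\delta_n/\log^3n$. Let $B_j(z)=B(z/h-j)$, $j\in\mathbb Z^d$, be a smooth nonnegative partition of unity, with $B$ supported in $(-1,1)^d$. Keep only the $O(h^{-d})$ functions that meet $[0,1]^d$. Under both hypotheses, draw
$$\zeta=\zeta_*+\sum_j\xi_jB_j,\qquad\xi_j\overset{iid}\sim N(0,\delta_n^2/\log^2n).$$
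With probability tending to one, $\max_j|\xi_j|\le\delta_n=h^s$, and Step 1 applies. We show that the data distributions for $\varphi=0$ and $\varphi=\pi$ merge in total variation.

Generate (A.3) in the following way. Given $(X_i,Z_i)$, *mark* observation $i$ with probability $\mu\chi$. For every $i$, draw $U_i=X_i-\zeta(Z_i)+\varepsilon_i$ with independent standard normal $\varepsilon_i$. If $i$ is unmarked, set $D_i=\operatorname{sign}U_i$. If it is marked, draw $D_i$ with mean $-(1-\mu)F(k(X_i,Z_i))\psi(\vartheta_i)/\mu$, where
$$\vartheta_i=\{X_i-\zeta(Z_i)\}/\omega+\varphi\pmod{2\pi}.$$
Let $\mathcal F$ be generated by all $(X_i,Z_i,U_i)$ and the marks. Their law does not depend on $\varphi$. Neither does the rule that generates the data from $\mathcal F$ and the phases $\vartheta$ of the marked observations. It therefore suffices to show that the law of $\vartheta$ given $\mathcal F$ is nearly unchanged when $\pi$ is added to every phase.

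Link two marked observations if some $B_j$ is positive at both design points, and call the connected components *clusters*. Given $\xi$ and $Z_i$, a mark has probability at most $C\mu\bar\omega$. Moreover, $nh^d\mu\bar\omega\le\log^{-3}n$. Counting spanning trees, the probability of a cluster with at least $m=\lceil\log n\rceil$ points is at most
$$\binom nm m^{m-2}(C\mu\bar\omega)^m(Ch^d)^{m-1}\le n\,(C/\log^3n)^{m-1}\to0 .$$
With probability tending to one, the support of each $B_j$ also contains at most $Cnh^d=C\delta_n^{-2}$ design points. We work on these two $\mathcal F$-measurable events.

The marks carry no information about $\xi$ beyond $(X_i,Z_i)$. Thus $\xi$ is Gaussian given $\mathcal F$, with precision matrix
$$Q=\delta_n^{-2}\log^2n\;I+2\sum_i\mathbf B(Z_i)\mathbf B(Z_i)^\top\preceq2\delta_n^{-2}\log^2n\;I .$$
Here $\mathbf B=(B_j)_j$, and the inequality uses $(\sum_jx_jB_j)^2\le\sum_jx_j^2B_j$.

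Fix a cluster. Let $\mathbf e$ be the indicator vector of those $j$ for which $B_j$ is positive at one of its points, so that $|\mathbf e|^2\le2^d\log n$. Write $\xi=y\mathbf e+\xi^\perp$ with $\xi^\perp\perp\mathbf e$. A change in $y$ changes $\zeta$ by the same amount at every point of the cluster, and leaves $\zeta$ unchanged at every other marked point.

Given $\mathcal F$ and $\xi^\perp$, the variable $y/\omega$ is normal with variance
$$(\omega^2\,\mathbf e^\top Q\mathbf e)^{-1}\ge2^{-d-1}\log^3n .$$
By its Fourier series, the law of $y/\omega$ modulo $2\pi$ is within $Ce^{-c\log^3n}$ of uniform in total variation. Adding $\pi$ to the phases of this cluster therefore changes the law of $\vartheta$ given $\mathcal F$ by at most $Ce^{-c\log^3n}$. There are at most $n$ clusters, so the triangle inequality bounds the total change by $o(1)$. The separation is $\Delta=c_0^2\delta_n^r/\log^{3r}n$.

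*Step 4: the term $\delta_n^2$.* Now take $h=(c_0/n^2)^{1/(2s+d)}$ and $\epsilon=h^s\asymp\delta_n^2$. With independent random signs $\xi_j$, let
$$\xi(z)=\sum_j\xi_jB_j(z)\Big/\Big\{\sum_jB_j(z)^2\Big\}^{1/2}.$$
This field is bounded and symmetric in law, and $E\xi(z)^2=1$ for every $z$. For $\iota=\pm1$, set
$$\zeta_\iota=\zeta_*+\iota\epsilon\xi,\qquad\theta_\iota=\theta_*-\iota c_0\epsilon a,\qquad\lambda_\iota=1-\iota c_0\epsilon a_\lambda .$$
With $y=x-\zeta_*(z)$, the index is $T_\iota=y-\iota\epsilon\lambda_\iota\xi+\iota c_0\epsilon\,a^\top R_*$. Give $(D,X)$ the conditional density
$$\tfrac12\{\Phi'(y-\iota\epsilon\xi)+Dg_\iota\},\qquad g_\iota=c_0\big(1+c_0\xi\,a^\top R_*/\lambda_\iota\big)T_\iota e^{-y^2}.$$
For small $c_0$, we have $|g_\iota|\le\Phi'(y-\iota\epsilon\xi)/2$, and the factor in parentheses lies in $[1/2,2]$. The law therefore belongs to $\mathcal P(r,s)$, with parameter $\theta_\iota$.

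Averaging over the signs gives $Eg_\iota=c_0ye^{-y^2}$ exactly. By the symmetry of $\xi$, a single observation then has the same mixture law under both hypotheses. For fixed $\xi$ and $z$, the two densities differ by at most $C\epsilon e^{2|y|}\Phi'(y)$, and both exceed $ce^{-|y|}\Phi'(y)$. Their squared Hellinger distance is thus at most $C\epsilon^2$.

Condition on the design, and form clusters as in Step 3, now using all observations. Distinct clusters involve disjoint sets of signs and are independent. Singletons contribute zero to the squared Hellinger distance. By convexity and subadditivity, a cluster of size $m\ge2$ contributes at most $Cm\epsilon^2$. The expected number of observations outside singletons is at most $Cn^2h^d$. The total squared distance is therefore at most $Cn^2h^d\epsilon^2=Cc_0$, and the separation is $2c_0\epsilon$. ∎

### Proof of Corollary 2.1

The smaller folds and bandwidth change the bounds that make up $\varrho_n$ by at most powers of $\log n$. The strict inequality and $r>1$ imply that $\bar\delta$ is polynomially smaller than $n^{-1/(2r+1)}$, and that $\bar\delta^{\bar r}$ is polynomially smaller than $n^{-r/(2r+1)}$. Since $\sum_lb_l\le C(b_0+b_m)\log n$, we obtain $\varrho_n=o((n\sigma)^{-1/2})$. Also $\sigma^r=o((n\sigma)^{-1/2})$.

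In (A.2), $\sqrt{n\sigma}V_n$ is conditionally a sum of independent terms of size $O((n\sigma)^{-1/2})$. Its variance is
$$E\Big[\hat R\hat R^\top\int K(t)^2q(u+\sigma t,Z)\,dt\Big]+o_P(1)\to_P\Sigma .$$
Lindeberg's theorem gives the limit. The estimator of $\Sigma$ has the displayed expectation as its conditional mean, and its variance is $O((n\sigma)^{-1})$. ∎

### Proof of Theorem 2.2

For run $b$, put $e^b=\hat\zeta^b-\zeta_0$ and $R^b=R_{\hat\zeta^b}$. For $h\in n^{1/3}(\Theta-\theta_0)$, define
$$I_i^b(h)=1\{T_i\ge\lambda_0e^b(Z_i)+n^{-1/3}h^\top R^b(Z_i)\}-1\{T_i\ge\lambda_0e^b(Z_i)\}.$$
The quasi-posterior of $h$ is proportional to $\pi(\theta_0+n^{-1/3}h)\exp\{\gamma n^{1/3}\mathbb Z_n^b(h)\}$, where
$$\mathbb Z_n^b(h)=\underbrace{n^{-1/3}\sum_iM_i^b\eta_iI_i^b(h)}_{\mathbb D_n^b(h)}+\underbrace{n^{-1/3}\sum_iM_i^b(D_i-\eta_i)I_i^b(h)}_{\mathbb G_n^b(h)}$$
and $\eta_i=E[D_i|X_i,Z_i]$. By Assumption 2.2, $f\ge q$ is bounded below near $t=0$. Hence $|\eta_i|\le C|T_i|$.

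*Step 1: drift.* The sets $\{I^b(h)=\pm1\}$ have probability at most $Cn^{-1/3}|h|$, and on them $|\eta|\le C\epsilon_n(1+|h|)$. By Lemma B.1, $\mathbb D_n^b(h)$ differs from $(1+o(1))n^{2/3}$ times the expectation in (A.1) by at most
$$C(1+|h|)\big\{(|h|N_n\epsilon_n^2\log^3n)^{1/2}+N_n\epsilon_n^2\log^2n\big\}=o(1)(1+|h|^2),$$
uniformly in $h$. Since $g(t,z)=w(z)t+O(|t|^{4/3})$, the scaled expectation equals
$$-n^{1/3}\lambda_0h^\top E[wR^be^b]-\tfrac12h^\top E[wR^bR^{b\top}]h+O\big(n^{1/3}\epsilon_n^{4/3}|h|+|h|^2(n^{-1/3}|h|)^{1/3}\big).$$
By Assumption 2.4, $\mathbb D_n^b(h)\to-h^\top Hh/2$ in probability, uniformly on compact sets. Use this expansion when $n^{-1/3}|h|$ is below a small constant, and the inequality in (A.1) otherwise. This gives $\mathbb D_n^b(h)\le o_P(1)-c|h|^2$ uniformly over the whole domain.

*Step 2: tightness of the noise.* Condition on all $(X_i,Z_i)$ and all weights. The first stages are then fixed, while the variables $D_i-\eta_i$ remain independent, centered and bounded. Thus $\mathbb G_n^b$ is sub-Gaussian for the metric
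$$d_n^2(h,h')=n^{-2/3}\sum_i(M_i^b)^2|I_i^b(h)-I_i^b(h')|.$$
By Lemma B.1, $d_n^2(h,h')\le C|h-h'|+o(1)$ uniformly. For $|h|\le x$, the functions $I^b(h)$ have envelope $1\{|T-\lambda_0e^b|\le Cxn^{-1/3}\}$. Its squared norm in the same weighting is at most $Cx$, simultaneously for all $x\ge1$.

With $\hat\zeta^b$ fixed, these functions form a VC class whose index depends only on $p$. Their $d_n$-covering numbers at radius $t\le C\sqrt x$ are therefore at most $(C\sqrt x/t)^{C}$. Dudley's entropy bound gives asymptotic equicontinuity on compact sets. It also bounds the conditional expectation of $\sup_{|h|\le x}|\mathbb G_n^b(h)|$ by $C\sqrt x$. Summing over dyadic $x$ shows that $\sup_h|\mathbb G_n^b(h)|/(1+|h|)=O_P(1)$. Hence
$$\mathbb Z_n^b(h)\le O_P(1)-c|h|^2\quad\text{uniformly in }h.\tag{A.4}$$

*Step 3: covariances.* By Lemma B.1, the conditional covariance of $\mathbb G_n^b(h)$ and $\mathbb G_n^{b'}(h')$ is
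$$m_{bb'}\,n^{1/3}E[\operatorname{Var}(D|X,Z)I^b(h)I^{b'}(h')]+o_P(1).$$
The expectation holds the first stages fixed. The constant $m_{bb'}$ is $2$ if $b=b'\ge1$, the second moment of a Poisson(1) variable, and is $1$ otherwise.

Let $b=b'$. The product $\operatorname{Var}(D|X,Z)f=q-\eta g$ tends uniformly to $q(0,z)$ as $t\to0$. So the covariance converges to
$$m_{bb}\,E\big[q(0,Z)\min(|h^\top R_0|,|h'^\top R_0|)\,1\{(h^\top R_0)(h'^\top R_0)>0\}\big],$$
which is $m_{bb}$ times the covariance of $G$.

Let $b\ne b'$. The product $I^b(h)I^{b'}(h')$ vanishes unless $|\lambda_0||\hat\zeta^b-\hat\zeta^{b'}|(Z)\le C(|h|+|h'|)n^{-1/3}$. The covariance is thus bounded by $C|h|$ times the $P_Z$-probability of that event, plus $o_P(1)$. Under Assumption 2.5, it tends to zero.

*Step 4: conclusion.* The summands of $\mathbb G_n^b$ are at most $2n^{-1/3}\log n$ in absolute value. Lindeberg's theorem and Steps 1 to 3 give
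$$\mathbb Z_n^b(h)\Rightarrow\sqrt{m_{bb}}\,G^b(h)-h^\top Hh/2$$
uniformly on compact sets, where $G^b$ is a copy of $G$. Under Assumption 2.5, the convergence is joint and the copies are independent.

Each limit has a unique maximizer, because its increments are nondegenerate (Kim and Pollard, 1990, Lemma 2.6). Along subsequences, take an almost sure representation of the processes together with the $O_P(1)$ term in (A.4). Lemma B.2 then gives convergence of the quasi-posteriors, their means and the maximizers.

Finally, $G(x\,\cdot)$ has the law of $\sqrt x\,G$. Substituting $h=2^{1/3}k$ gives the equality in law of processes
$$2^{-2/3}\{\sqrt2\,G(h)-h^\top Hh/2\}\overset d=G(k)-k^\top Hk/2 .$$
The bootstrap limit is therefore $2^{1/3}S$. ∎

### Proof of Theorem 2.3

Let $F_j$ be the distribution function of $S_j$. It is continuous and symmetric by Lemma B.3. Put
$$F_n^*(x)=P^*\{(n/2)^{1/3}(\tilde\theta_j^*-\theta_{0j})\le x\}.$$
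Two bootstrap runs are i.i.d. given the data. Hence Theorem 2.2(b) gives $EF_n^*(x)\to F_j(x)$ and $EF_n^*(x)^2\to F_j(x)^2$. It follows that $F_n^*\to F_j$ in probability, and the convergence is uniform by monotonicity and continuity.

Along subsequences on which this convergence is almost sure, the quantile functions converge almost everywhere and stay bounded on $[1/4,3/4]$. By symmetry, their integrals over that interval tend to zero. Thus $\bar\theta_j-\theta_{0j}=o_P(n^{-1/3})$, and the displayed consistency follows from Theorem 2.2(a).

Let $[x_-,x_+]=\{x:F_j(x)=1-\alpha/2\}$. By symmetry, $n^{1/3}$ times the half-length of (2.1) lies within $o_P(1)$ of this set. Since $P(|S_j|\le x)=1-\alpha$ throughout the set, the coverage of (2.1) tends to $1-\alpha$. The percentile interval covers whenever $\alpha/2<F_n^*(0)<1-\alpha/2$, and $F_n^*(0)\to_P1/2$. ∎

### Proof of Proposition 3.1

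On each cube, let $\mathbf p(z)$ be the rescaled orthonormal polynomial basis, with first element one. Consider the matrices
$$\frac Nn\sum_{i\in\text{cube}}W_i\,\mathbf p(Z_i)\mathbf p(Z_i)^\top,$$
where $W_i$ is $M_i^b$, $1\{M_i^b\ge1\}$ or $1\{M_i^b\ge1,M_i^{b'}=0\}$, with $b\ge0$, $b'\ge1$ and $b\ne b'$. Bernstein's inequality and the Poisson comparison in Lemma B.1 show that all their eigenvalues lie in $[c,C]$, with probability approaching one. Also, $\max_iM_i^b\le\log n$. Condition on a design and weights with these properties.

Then $\hat\zeta^b(z)=\sum_iM_i^b\ell_i^b(z)X_i$, where
$$\ell_i^b(z)=(N/n)\,\mathbf p(z)^\top\Gamma_b^{-1}\mathbf p(Z_i)\,1\{z\text{ and }Z_i\text{ share a cube}\}$$
and $\Gamma_b$ is the matrix above with $W=M^b$. In particular, $|\ell_i^b|\le CN/n$ and $\sum_iM_i^b|\ell_i^b|\le C$.

The estimator reproduces polynomials, so its bias is $O(N^{-s/d})=o(n^{-1/3})$. A sub-Gaussian union bound over the cubes shows that the noise is uniformly $O_P(\sqrt{N/n}\log n)$. We may thus take $\epsilon_n=\sqrt{N/n}\log^2n$. In $\int wR_0(\hat\zeta^b-\zeta_0)\,dP_Z$, the coefficient of $v_i$ is $O(M_i^b/n)$, so the noise contributes $O_P(n^{-1/2})$. This verifies Assumption 2.4.

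Given two distinct runs, label them so that $b\ge0$ and $b'\ne0$. The noise in $\hat\zeta^b(z)-\hat\zeta^{b'}(z)$ is $\sum_ia_iv_i$, with $\max_i|a_i|\le CN\log n/n$. Retain only the indices with $M_i^b\ge1$ and, if $b'\ge1$, with $M_i^{b'}=0$. The eigenvalue bounds then give $\sum_ia_i^2\ge cN/n$.

Since $f\le L$, $\operatorname{Var}(v|Z)$ is bounded below. The Berry–Esseen inequality gives, uniformly in $z$,
$$P\{|\hat\zeta^b(z)-\hat\zeta^{b'}(z)|\le Cn^{-1/3}\}=O\big(n^{1/6}N^{-1/2}+\sqrt{N/n}\,\log n\big)\to0 .$$
Integrating over $z$ verifies Assumption 2.5. ∎

## Appendix B: Proofs of Technical Lemmas

Let $\mathcal S_n$ contain all Boolean combinations of at most four sets $\{x\ge\phi(z)\}$, where $\phi$ lies in the span of $A$, $\zeta_0$ and the space in Assumption 2.4. Put $a_n=N_n\log n/n$.

**Lemma B.1.** Fix $B$ and a measurable function $W$ of $(X,Z,M^1,\dots,M^B)$. Let $\tilde E$ denote expectation when the weights are independent Poisson(1) variables, capped at $\log n$ and independent of $(X,Z)$. With probability approaching one, $\max_{i,b}M_i^b\le\log n$ and, simultaneously for all $\mathcal A\in\mathcal S_n$,
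$$\Big|\frac1n\sum_iW_i1_{\mathcal A}(X_i,Z_i)-\tilde E[W1_{\mathcal A}]\Big|\le C\sup_{\mathcal A,\ M\le\log n}|W|\;\big\{\sqrt{P(\mathcal A)a_n}+a_n\big\}.$$

*Proof.* First let the weights be i.i.d. capped Poisson variables. The sets $\mathcal A\cap\{\pm W>y\}$ form a VC class of index $O(N_n)$. For a class of index $V$, the relative deviation inequality states that, with probability at least $1-u$,
$$|\mathbb P_n\mathcal B-P\mathcal B|\le C\big(\sqrt{xP\mathcal B}+x\big),\qquad x=\{V\log n+\log(8/u)\}/n,$$
for every member $\mathcal B$ (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Take $u=n^{-B-1}$ and integrate over $y\ge0$. This gives the stated bound. The probability that any cap binds is smaller than every power of $n$.

A multinomial weight vector is a Poisson vector conditioned on its sum being $n$, an event of probability at least $1/(e\sqrt n)$. Passing to multinomial weights therefore multiplies the failure probability by at most $(e\sqrt n)^B$. ∎

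**Lemma B.2.** Let $z_n\to z$ uniformly on compact sets, where $z$ is continuous with a unique maximizer $h_*$. Suppose $z_n(h)\le C-c|h|^2$ on $n^{1/3}(\Theta-\theta_0)$, and let $\tau_n\to\tau\in(0,\infty]$. Then the probability measures proportional to $\pi(\theta_0+n^{-1/3}h)e^{\tau_nz_n(h)}$ converge weakly, together with their means. The limit is proportional to $e^{\tau z}$ if $\tau<\infty$, and is the point mass at $h_*$ otherwise. Maximizers of $z_n$ converge to $h_*$.

*Proof.* For finite $\tau$, use dominated convergence. For the remaining claims, fix a ball around $h_*$. There are $x,c'>0$ such that, for large $n$, $z_n(h)\le z(h_*)-2x-c'|h|^2$ outside the ball and $z_n\ge z(h_*)-x$ on a smaller ball. Maximizers therefore lie in the first ball. When $\tau_n\to\infty$, the integral of $1+|h|$ outside it under the normalized measure is $O(e^{-\tau_nx})$. ∎

**Lemma B.3.** Each coordinate of $S$ has a symmetric and continuous distribution.

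*Proof.* Symmetry holds because $G(-\,\cdot)$ has the law of $G$. By self-similarity, $E\sup_{|h|\le x}|G(h)|=C\sqrt x$, so $G$ grows at most linearly.

Let $\tau=\infty$. Theorem 1 of Cattaneo, Cox, Jansson and Nagasawa (2025) states that the maximizer of a continuous Gaussian process has a continuous distribution function under three conditions: a maximizer exists, the centered process has nondegenerate stationary increments and vanishes at zero, and on each cube the mean belongs to the reproducing kernel Hilbert space of the covariance. Only the last condition needs checking.

The covariance of $G$ is the $L_2(dt\,dP_Z)$ inner product of the functions
$$\sqrt{q(0,z)}\;1\{t\text{ lies between }0\text{ and }h^\top R_0(z)\}.$$
The mean $-h^\top Hh/2$ is their inner product with $-|t|w(z)/\sqrt{q(0,z)}$. This function is square integrable over bounded ranges of $t$, as required.

Now let $\tau<\infty$, and define the real-analytic function
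$$\Lambda(x)=\int\exp\{\tau G(h)-\tau(h-x)^\top H(h-x)/2\}\,dh .$$
By stationarity of increments, $(\tau H)^{-1}\nabla\log\Lambda(x)$ has the law of $S$ for every $x$. Let $y$ be the $j$th column of $H^{-1}$, and suppose that $P(S_j=t)>0$ for some $t$.

By Fubini's theorem, with positive probability $y^\top\nabla\log\Lambda=\tau t$ on a set of positive Lebesgue measure. By analyticity, the equality then holds everywhere. On that event, $\Lambda(x+y)=e^{\tau t}\Lambda(x)$ for all $x$. Uniqueness of Laplace transforms gives $G(h+y)=G(h)+t$ for all $h$, and in particular $G(y)=t$. This has probability zero, a contradiction. ∎
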